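# Consistency in general censoring models without entropy bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short and elementary proof of the theorem of Döhler and Rüschendorf that sieved maximum likelihood estimators of a conditional density are strongly consistent under censoring by a general random set. Each term of the centred log-likelihood is replaced by a signed multiple of the value of the parameter at one random point. The resulting process is linear in the parameter, so the sieve drops out and only its generating VC-class remains. No covering numbers, chaining or concentration inequalities are used.

*Keywords:* random censoring, sieves, maximum likelihood, contraction principle, VC-class

## 1 Introduction

We work in the censoring model of Döhler and Rüschendorf (2002). Let $T\in\mathcal T=[0,1]$ be a survival time, $X\in\mathcal X=[0,1]^k$ a covariate, and $Z$ a measurable random subset of $\mathcal T$ which is conditionally independent of $T$ given $X$. One observes iid copies $W_i=(\triangle_i,Y_i,X_i)$ of $W=(\triangle,Y,X)$, where $(\triangle,Y)=(1,T)$ if $T\notin Z$ and $(\triangle,Y)=(0,Z)$ if $T\in Z$. Right, left and interval censoring are included.

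Every bounded measurable $\alpha$ on $\mathcal T\times\mathcal X$ defines a conditional density

$$f^\alpha(t,x)=\frac{e^{\alpha(t,x)}}{\int_0^1e^{\alpha(s,x)}\,ds}. \tag{1.1}$$

The true density of $T$ given $X$ is $f^{\alpha_0}$ with $\alpha_0\in C(\mathcal T\times\mathcal X)$. The conditional log-likelihood is

$$L_n(\alpha)=\sum_{i=1}^n\Big[\triangle_i\,\alpha(Y_i,X_i)+(1-\triangle_i)\log\int_{Y_i}e^{\alpha(t,X_i)}dt-\log\int_0^1e^{\alpha(t,X_i)}dt\Big], \tag{1.2}$$

and $\Lambda(\alpha)=\mathbb E L_1(\alpha)$. The error of an estimate $\alpha$ is measured by $|\Lambda(\alpha)-\Lambda(\alpha_0)|$, an averaged Kullback-Leibler distance.

Let $\mathcal F_0$ be a VC-class of measurable functions $\mathcal T\times\mathcal X\to[0,1]$ whose linear span $\mathcal F$ approximates every continuous function uniformly. Put

$$\mathcal F(\beta,K)=\Big\{\sum_{j=1}^Kc_jf_j:\ f_j\in\mathcal F_0,\ |c_j|\le\beta\Big\},\qquad \mathcal F_n=\mathcal F(\beta_n,K_n). \tag{1.3}$$

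A sieved ML-estimator $\widehat\alpha_n$ is a maximizer of $L_n$ on $\mathcal F_n$. We keep the usual convention, tacit in the original paper, that suprema over these classes are measurable. This is automatic if every member of $\mathcal F_0$ is the pointwise limit of a sequence from a fixed countable subclass, for instance if $\mathcal F_0$ consists of continuous functions.

Döhler and Rüschendorf (2002, Theorem 2.2) proved that $\Lambda(\widehat\alpha_n)\to\Lambda(\alpha_0)$ a.s. if $\beta_n\uparrow\infty$, $K_n\uparrow\infty$ and

$$\beta_nK_n^2\exp(2\beta_nK_n)=O(n^{1/4}). \tag{1.4}$$

Right censoring had been treated by Kooperberg, Stone, and Truong (1995) and Döhler (2000). Later results for particular observation schemes include Lee, Chen, and Ishwaran (2021) on boosted hazards and Wu and Zhou (2026) on current status data. We know of no other proof of the general theorem.

The original proof splits the log-likelihood into three function classes and compares their covering numbers with those of the sieve under three random measures. It covers the sieve by means of stability rules and the entropy bound for VC-classes. It then estimates an entropy integral and applies a chaining inequality of Pollard (1990).

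We keep the original decomposition into approximation error and stochastic error, but replace the entropy argument by one comparison inequality, Lemma 3.2. It bounds the stochastic error by the expected supremum of a linear process $\sum_i\sigma_i\alpha(U_i)$, where the $\sigma_i$ are random signs. For a linear process, passing from $\mathcal F(\beta,K)$ to $\mathcal F_0$ costs only the factor $\beta K$. All that is then needed about $\mathcal F_0$ is Sauer's counting lemma.

The ideas behind Lemma 3.2 have the following sources. Symmetrization by an independent copy goes back at least to Vapnik and Chervonenkis (1971). The lemma is a variant of the contraction principle of Ledoux and Talagrand (1991, Theorem 4.12), and we prove it by the term-by-term method of Meir and Zhang (2003). The closest argument is that of Maurer (2016), who bounds a Hilbert norm by an expectation and moves this expectation outside a supremum. We do the same with an $L^1$-norm. Contraction followed by reduction to a base class is familiar from boosting, where the loss depends on a single value of the function; see Koltchinskii and Panchenko (2002) and Zhang and Yu (2005). Our contribution is the observation that sampling one auxiliary point makes this approach work for the integrals in (1.2).

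Section 2 derives the consistency theorem from a uniform strong law, which is proved in Section 3. The appendix contains Sauer's lemma and its short proof.

## 2 Consistency in the Λ-distance

We first put censored and uncensored observations in the same form. Let $\lambda$ be Lebesgue measure. Given $(Z,X)$, the time $T$ has density $f^{\alpha_0}(\cdot,X)$, so

$$P(\triangle=0\mid Z,X)\le \|f^{\alpha_0}\|_\infty\,\lambda(Z).$$

Hence censoring by a null set has probability zero and can be ignored. Also $L_1(0)=(1-\triangle)\log\lambda(Z)$ is integrable, because $r|\log r|$ is bounded on $(0,1]$.

For $w=(\delta,y,x)$ define two probability measures on $\mathcal T\times\mathcal X$. Let $\mu_w$ be the point mass at $(y,x)$ if $\delta=1$, and the uniform distribution on $y\times\{x\}$ if $\delta=0$. Let $\nu_w$ be the uniform distribution on $\mathcal T\times\{x\}$. Then (1.2) becomes

$$L_n(\alpha)-L_n(0)=\sum_{i=1}^ng_\alpha(W_i),\qquad g_\alpha(w):=\log\int e^\alpha d\mu_w-\log\int e^\alpha d\nu_w. \tag{2.1}$$

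In particular $|g_\alpha|\le2\|\alpha\|_\infty$, and $\Lambda(\alpha)=\Lambda(0)+\mathbb E g_\alpha(W)$ is finite. Write

$$\bar g_\alpha=g_\alpha-\mathbb E g_\alpha(W),\qquad S_n(\alpha)=\sum_{i=1}^n\bar g_\alpha(W_i),\qquad D_n=\sup_{\alpha\in\mathcal F_n}|S_n(\alpha)|.$$

**Lemma 2.1** *For bounded measurable $\alpha$,*

$$0\le\Lambda(\alpha_0)-\Lambda(\alpha)\le2\|\alpha-\alpha_0\|_\infty.$$

**Proof:** Replacing $\alpha_0$ by $\alpha$ changes each logarithm in (2.1) by at most $\|\alpha-\alpha_0\|_\infty$. This gives the upper bound.

The likelihood ratio $R=\exp(L_1(\alpha)-L_1(\alpha_0))$ equals $f^\alpha(T,X)/f^{\alpha_0}(T,X)$ if $T\notin Z$, and $\int_Zf^\alpha(t,X)dt\big/\int_Zf^{\alpha_0}(t,X)dt$ if $T\in Z$. Therefore

$$\mathbb E(R\mid Z,X)=\int_{\mathcal T\setminus Z}f^\alpha(t,X)\,dt+\int_Zf^\alpha(t,X)\,dt=1,$$

and $\Lambda(\alpha)-\Lambda(\alpha_0)=\mathbb E\log R\le\mathbb ER-1=0$. □

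The main result follows. Condition (1.4) implies its hypothesis (2.2) with $a=1/8$, so it contains the theorem of Döhler and Rüschendorf.

**Theorem 2.2 (Strong Λ-consistency.)** *Suppose that $\beta_n\uparrow\infty$, $K_n\uparrow\infty$ and*

$$\exp(\beta_nK_n)=O(n^a)\quad\text{for some }a<\tfrac12. \tag{2.2}$$

*Then $\mathcal F_n\uparrow\mathcal F$, and for every $\alpha_0\in C(\mathcal T\times\mathcal X)$*

$$|\Lambda(\widehat\alpha_n)-\Lambda(\alpha_0)|\to0\quad a.s.$$

**Proof:** Since zero weights are allowed in (1.3), the classes $\mathcal F_n$ increase to $\mathcal F$. Given $\varepsilon>0$, choose $\alpha\in\mathcal F$ with $\|\alpha-\alpha_0\|_\infty\le\varepsilon$. For large $n$ we have $\alpha\in\mathcal F_n$. Then $L_n(\widehat\alpha_n)\ge L_n(\alpha)$, and so

$$n\big(\Lambda(\alpha)-\Lambda(\widehat\alpha_n)\big)\le S_n(\widehat\alpha_n)-S_n(\alpha)\le2D_n.$$

By Lemma 2.1,

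$$0\le\Lambda(\alpha_0)-\Lambda(\widehat\alpha_n)\le2\varepsilon+2D_n/n.$$

Theorem 3.3 below shows that $D_n/n\to0$ a.s., and $\varepsilon$ was arbitrary. □

## 3 A uniform strong law for the log-likelihood

A bound on the first moment will suffice. Fix $\beta$ and $K$ and put $M=\beta K$. Up to the end of the proof of Proposition 3.1, suprema over $\alpha$ and $\gamma$ range over $\mathcal F(\beta,K)$. Let $d$ be the dimension of $\mathcal F_0$ (Definition 4.1).

**Proposition 3.1** *For all $n$,*

$$\mathbb E\sup_\alpha|S_n(\alpha)|\le8Me^M\sqrt n\,\big(d\log(n+1)+2\big). \tag{3.1}$$

The proof rests on the following comparison. Let $U,U_1,U_2,\dots$ be points of $\mathcal T\times\mathcal X$ with distribution $Q=\frac12\mathbb E(\mu_W+\nu_W)$, and let $\sigma,\sigma_1,\sigma_2,\dots$ be uniform on $\{-1,1\}$. These variables are independent of each other and of the data.

**Lemma 3.2 (Linearization.)** *With $\kappa=4e^M$, and for either choice of sign,*

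$$\mathbb E\sup_\alpha\big(\pm S_n(\alpha)\big)\le\kappa\,\mathbb E\sup_\alpha\sum_{i=1}^n\sigma_i\alpha(U_i). \tag{3.2}$$

**Proof:** The members of $\mathcal F_0$ take values in $[0,1]$, so any two values of a function in $\mathcal F(\beta,K)$ differ by at most $M$. The same is true of $\eta_s=s\alpha+(1-s)\gamma$ for $\alpha,\gamma\in\mathcal F(\beta,K)$ and $0\le s\le1$. Hence, for any probability measure $\mu$,

$$\Big|\frac d{ds}\log\int e^{\eta_s}d\mu\Big|=\frac{\big|\int(\alpha-\gamma)e^{\eta_s}d\mu\big|}{\int e^{\eta_s}d\mu}\le e^M\int|\alpha-\gamma|\,d\mu.$$

Integration over $s$ gives

$$|g_\alpha(w)-g_\gamma(w)|\le e^M\int|\alpha-\gamma|\,d(\mu_w+\nu_w). \tag{3.3}$$

This is an $L^1$ counterpart of the $L^2$ estimate in Döhler and Rüschendorf (2002, Lemma 3.2), which extends one of Stone (1991).

We claim that for every bounded function $b:\mathcal F(\beta,K)\to\mathbb R$,

$$A:=\mathbb E\sup_\alpha\big[b(\alpha)\pm\bar g_\alpha(W)\big]\le\mathbb E\sup_\alpha\big[b(\alpha)+\kappa\sigma\alpha(U)\big]. \tag{3.4}$$

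Let $W'$ be an independent copy of $W$, and put

$$h_\alpha=g_\alpha(W)-g_\alpha(W'),\qquad\pi=\tfrac14(\mu_W+\nu_W+\mu_{W'}+\nu_{W'}).$$

The random probability measure $\pi$ has mean $Q$, and (3.3) gives $h_\alpha-h_\gamma\le\kappa\int|\alpha-\gamma|\,d\pi$. Since $\bar g_\alpha(W)=\mathbb E(h_\alpha\mid W)$, we have $A\le\mathbb E\sup_\alpha[b(\alpha)\pm h_\alpha]$. Exchanging $W$ and $W'$ shows that this bound has the same value for both signs. Adding the two versions, we get

$$\begin{aligned}
2A&\le\mathbb E\sup_{\alpha,\gamma}\big[b(\alpha)+b(\gamma)+h_\alpha-h_\gamma\big]\\
&\le\mathbb E\int\sup_{\alpha,\gamma}\big[b(\alpha)+b(\gamma)+\kappa|\alpha(u)-\gamma(u)|\big]\,\pi(du)\\
&=\mathbb E\sup_{\alpha,\gamma}\big[b(\alpha)+b(\gamma)+\kappa\alpha(U)-\kappa\gamma(U)\big]\\
&=2\,\mathbb E\sup_\alpha\big[b(\alpha)+\kappa\sigma\alpha(U)\big].
\end{aligned}$$

The third line uses $\mathbb E\pi=Q$. The absolute value can be dropped there because $\alpha$ and $\gamma$ may be interchanged. This proves (3.4).

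Now apply (3.4) for $j=1,\dots,n$ in turn, conditionally on all variables with index different from $j$, and with

$$b(\alpha)=\kappa\sum_{i<j}\sigma_i\alpha(U_i)\pm\sum_{j<i\le n}\bar g_\alpha(W_i).$$

Step $j$ replaces $\pm\bar g_\alpha(W_j)$ by $\kappa\sigma_j\alpha(U_j)$ and does not decrease the expected supremum. After $n$ steps we have (3.2). □

**Proof of Proposition 3.1:** Fix $U_1,\dots,U_n$, and for $s\in[0,1]$ let

$$V_s=\big\{(1_{\{s<f(U_i)\}})_{i\le n}:f\in\mathcal F_0\big\},\qquad\xi_s=\max_{v\in V_s}\Big|\sum_{i=1}^n\sigma_iv_i\Big|.$$

By linearity and the identity $f=\int_0^11_{\{s<f\}}\,ds$,

$$\sup_\alpha\sum_{i=1}^n\sigma_i\alpha(U_i)\le M\sup_{f\in\mathcal F_0}\Big|\sum_{i=1}^n\sigma_if(U_i)\Big|\le M\int_0^1\xi_s\,ds. \tag{3.5}$$

Lemma 4.2 gives $|V_s|\le(n+1)^d$. Averaging over the signs, and using Jensen's inequality and $\cosh x\le e^{x^2/2}$, we obtain

$$\exp\big(\mathbb E_\sigma\xi_s/\sqrt n\big)\le\sum_{v\in V_s}2\prod_{i=1}^n\cosh\big(v_i/\sqrt n\big)\le2e^{1/2}(n+1)^d.$$

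So the right side of (3.5) has expectation at most $M\sqrt n\,(d\log(n+1)+2)$. Finally, $0\in\mathcal F(\beta,K)$ and $S_n(0)=0$, so $\sup|S_n|\le\sup S_n+\sup(-S_n)$. Lemma 3.2 now yields (3.1). □

Since the sieves are nested, the classical subsequence argument turns (3.1) into almost sure convergence.

**Theorem 3.3 (Uniform strong law.)** *Under the assumptions of Theorem 2.2, $D_n/n\to0$ a.s.*

**Proof:** By (2.2), $M_n:=\beta_nK_n=O(\log n)$, and (3.1) gives $\mathbb ED_n/n=O(n^{a-1/2}\log^2n)$. Choose an integer $p$ with $p(\frac12-a)>1$. Then $\sum_j\mathbb ED_{j^p}/j^p<\infty$, and therefore $D_{j^p}/j^p\to0$ a.s.

For general $n$ let $N$ be the least $p$-th power with $N\ge n$, so that $N-n=O(N^{1-1/p})$. We have $\mathcal F_n\subset\mathcal F_N$, and $|\bar g_\alpha|\le4M_N$ for $\alpha\in\mathcal F_N$. Hence

$$D_n\le D_N+4M_N(N-n)=o(N)=o(n)\quad a.s.\qquad\square$$

**Remark 3.4**

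a) By (2.1), $\sup_{\alpha\in\mathcal F_n}|\frac1nL_n(\alpha)-\Lambda(\alpha)|\le D_n/n+|\frac1nL_n(0)-\Lambda(0)|$. The last term tends to zero a.s. by the ordinary strong law, so Theorem 3.4 of Döhler and Rüschendorf (2002) also follows. We neither need nor reprove their exponential tail bound. That bound would also permit the relaxation of (1.4) to (2.2).

b) The number of nodes enters the proof only through the inequality $\sum_j|c_j|\le M$. Consistency therefore also holds for the larger sieves of all finite sums $\sum_jc_jf_j$ with $f_j\in\mathcal F_0$ and $\sum_j|c_j|\le M_n$, provided that $M_n\uparrow\infty$ and $e^{M_n}=O(n^a)$ for some $a<\frac12$.

c) The maximum of $L_n$ need not be attained. If $L_n(\widehat\alpha_n)\ge\sup_{\mathcal F_n}L_n-o(n)$, the last bound in the proof of Theorem 2.2 only gains a term $o(1)$.

## 4 Appendix: A counting lemma for VC-classes

**Definition 4.1 (VC-class.)** *A set $V\subset\{0,1\}^n$ shatters $I\subset\{1,\dots,n\}$ if its projection to the coordinates in $I$ is all of $\{0,1\}^I$. A class $\mathcal F_0$ of real functions is a VC-class if there is an integer $d\ge0$ such that, for all $n$, all points $u_1,\dots,u_n$ and all reals $s_1,\dots,s_n$, the set*

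$$\big\{(1_{\{s_i<f(u_i)\}})_{i\le n}:f\in\mathcal F_0\big\}$$

*shatters no $d+1$ coordinates. We call the least such $d$ the dimension of $\mathcal F_0$.*

This is the usual definition by subgraphs, with VC-index $d+1$. The following lemma is due to Sauer (1972), Shelah (1972), and Vapnik and Chervonenkis (1971). We include the standard induction.

**Lemma 4.2 (Sauer.)** *If $V\subset\{0,1\}^n$ shatters no $d+1$ coordinates, then $|V|\le(n+1)^d$.*

**Proof:** If $n=0$ or $d=0$, then $|V|\le1$. Otherwise let $V'$ consist of the words in $\{0,1\}^{n-1}$ that have at least one extension in $V$, and $V''$ of those that have two. Then $V'$ shatters no $d+1$ coordinates. The set $V''$ shatters no $d$ coordinates, since $V$ would shatter these together with the last one. By induction on $n$,

$$|V|=|V'|+|V''|\le n^d+n^{d-1}\le(n+1)^d.\qquad\square$$
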